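# Minimax Rates for Local Model Averaging with State-Dependent Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how closely a feasible forecast can approach an oracle that knows, at every value of a state variable, the best of $M$ candidate models or their best convex combination. Forecast errors are bounded, the state is a scalar in $[0,1]$, and the conditional second moments of the errors are $\beta$-Hölder in the state. Neither stationarity nor mixing is assumed. Let $h$ be the horizon, $T$ the number of forecasts and $n=T/h$. Up to logarithmic factors, the minimax regret against the best model at each state is $n^{-\beta/(\beta+1)}$ for $\beta\le2$ and $\{\min(M,n^{1/3})^{1-2/\beta}/n\}^{\beta/(\beta+1)}$ for $\beta>2$. Thus the number of candidates, whose price is logarithmic for constant weights, acquires a polynomial price beyond two derivatives. Against the best convex combination, for $\beta\le2$, the rate is $\min\{(M/n)^{\beta/(\beta+1)},n^{-\beta/(2\beta+1)}\}$. One forward-validation procedure attains these rates, up to factors logarithmic in $J$, $M$ and $T$, without knowing $\beta$ or which of $J$ variables is the state. If the state has a bounded conditional density given its past, the horizon costs only an additive term. The main tool is a nearly sharp bound on the number of switches needed to follow the minimum of $M$ smooth functions.

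KEY WORDS: Forward-validation; Functional-coefficient models; Lower envelope; Minimax regret; Model averaging; Varying weights

JEL Classification: C14, C22, C53.

## 1 Introduction

The ranking of forecasting models often depends on economic conditions. A model that predicts well when interest rates are low may predict badly when they are high. Functional-coefficient regressions (Cai et al., 2000) let the coefficients of one model respond to a state variable. Tests of conditional predictive ability (Li et al., 2022) and rotation strategies (Zhu & Timmermann, 2022) apply the same idea to the comparison of models.

For constant weights, the limits of model averaging are known. With $n$ independent observations, matching the best of $M$ models costs $\log M/n$ in mean squared error. Matching their best convex combination costs $\min(M/n,n^{-1/2})$, up to a logarithm of $M$ (Tsybakov, 2003; Yang, 2004).

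Much less is known for varying weights. Yang (2008) studied localized model selection, and Sun et al. (2021) let weights vary over time. Sun, Hong & Cai (2023) let them vary with a state variable and chose them by a kernel-weighted leave-$h$-out criterion. Their optimality theorem assumes stationary mixing data, a known state variable and misspecification of every candidate. They leave several state variables and nonstationary data as open problems. Sun, Hong & Cai (2025) and Gao et al. (2026) prove asymptotic optimality for out-of-sample risk. These theorems give conditions under which a ratio of risks tends to one. They do not determine how small the excess risk can be made.

This paper determines that cost, and three difficulties arise. First, the oracle weights need not be smooth even when the risks are, since they can move abruptly where candidates nearly agree. Second, the best model may change many times, and the number of changes that matter depends jointly on $M$ and on the smoothness. Third, outcomes arrive $h$ periods late, and the harm from this delay differs across overlapping regions of the state space.

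We assume bounded forecast errors and a scalar state in $[0,1]$. The only smoothness assumed is that of the conditional second moments of the errors, with Hölder exponent $\beta$. Define

$$
r_S(n)=\left\{\frac{\min(M,n^{1/3})^{(1-2/\beta)_+}}{n}\right\}^{\beta/(\beta+1)},\qquad
r_A(n)=\min\left\{\Big(\frac Mn\Big)^{\beta/(\beta+1)},\ n^{-\beta/(2\beta+1)}\right\}. \tag{1}
$$

Up to logarithmic factors, $r_S(T/h)$ is the minimax regret against the best model at each state, for every $\beta>0$. For $\beta\le2$, $r_A(T/h)$ is the minimax regret against the best combination at each state. The first rate changes form at $\beta=2$. Up to two derivatives, candidates are almost free. Beyond two, they have a polynomial price, and once $M\ge n^{1/3}$ the extra smoothness is worth nothing. One procedure attains both rates, adapts to $\beta$, and competes with every candidate state variable at once. For the combination benchmark with $\beta>2$ we obtain the exponent of $T/h$ for fixed $M$, but not the sharp dependence on $M$.

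The procedure builds on the "specialists" of Freund et al. (1997). They have been used for local guarantees by Kuzborskij & Cesa-Bianchi (2020) and Chatterjee & Goswami (2022), and for overlapping groups by Blum & Lykouris (2020) and Sun et al. (2026). Weighting by learning rates follows van Erven & Koolen (2016). The factor $h$ under delay is familiar from Weinberger & Ordentlich (2002). The exponent $\beta/(\beta+1)$ appears in other problems, including online learning with Lipschitz rules at $\beta=1$ (Hazan & Megiddo, 2007; Kuzborskij & Cesa-Bianchi, 2020) and conditional density estimation (Bilodeau et al., 2023). To our knowledge, the new elements are the minimax rates (1), the switching bound for $\beta>2$, and an oracle inequality in which each region pays only for its own pending outcomes.

Section 2 describes the problem and the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

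## 2 Model and Its Implementation

### 2.1 Model Setup

At each date $t=1,\dots,T$, the forecaster observes candidate state variables $\mathbf U_t=(U_{1t},\dots,U_{Jt})'\in[0,1]^J$ and $M\ge2$ forecasts $\mathbf f_t=(f_{1t},\dots,f_{Mt})'$ of $Y_{t+h}$, where $1\le h\le T$. A leading example is

$$f_{mt}=\mathbf X_t^{(m)\prime}\widehat{\boldsymbol\alpha}_t^{(m)}(U_{j_mt}),$$

the forecast from a functional-coefficient regression estimated with data available at $t$. Candidates may differ in regressors, state variables and bandwidths, and their dimensions are unrestricted.

Let $\mathbf e_t=(e_{1t},\dots,e_{Mt})'$ with $e_{mt}=Y_{t+h}-f_{mt}$. A *forecasting rule* produces $\widehat Y_{t+h}$ from $\{\mathbf U_s,\mathbf f_s\}_{s\le t}$ and $\{Y_{s+h}\}_{s\le t-h}$. Let $\mathcal H=\{\mathbf w\in[0,1]^M:\sum_m w_m=1\}$. The combination $\mathbf w'\mathbf f_t$ has error $\mathbf w'\mathbf e_t$.

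### 2.2 Local Benchmarks

Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the data, and put

$$\boldsymbol\Sigma_j(u)=\mathbb E(\mathbf e_\tau\mathbf e_\tau'\mid U_{j\tau}=u).$$

Under stationarity this is $\mathbb E(\mathbf e_t\mathbf e_t'\mid U_{jt}=u)$. In general it pools the evaluation period, and it includes the estimation error of the candidates. The *selection* and *averaging* benchmarks are

$$B_j^S=\mathbb E\min_{m}\Sigma_{j,mm}(U_{j\tau}),\qquad B_j^A=\mathbb E\min_{\mathbf w\in\mathcal H}\mathbf w'\boldsymbol\Sigma_j(U_{j\tau})\mathbf w .$$

Both optimize separately at each state, with no restriction on how the choice varies. For $\star\in\{S,A\}$, the regret of a rule is

$$\mathrm{Reg}_j^\star=\frac1T\sum_{t=1}^T\mathbb E(Y_{t+h}-\widehat Y_{t+h})^2-B_j^\star .$$

### 2.3 Selection of Local Weight

Divide $[0,1]$ into the cells $[0,1/T),\dots,[(T-1)/T,1]$. A *window* is a union of consecutive cells, so there are at most $T^2$ windows.

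A *library* is a finite list $\mathcal G$ of measurable maps $\mathbf g:[0,1]\to\mathcal H$ with prior probabilities $p(\mathbf g)>0$. Unless stated otherwise, the library consists of constant maps. For $d=1,\dots,T$, it lists each element of $\mathcal H_d=\{\mathbf w\in\mathcal H:d\mathbf w\in\mathbb Z^M\}$ with probability $1/(T|\mathcal H_d|)$.

A *specialist* $i=(j,I,c,\mathbf g)$ consists of a state variable, a window, a cap $c\in\{1,\dots,h\}$ and a library element. Put

$$p_i=\frac{p(\mathbf g)}{JhT^2},\qquad \eta_i=\frac1{10c},\qquad \mathbf g_{it}=\mathbf g(U_{jt}).$$

Specialist $i$ is *active* at $t$, written $a_{it}=1$, if $U_{jt}\in I$ and it was active on fewer than $c$ of the dates $t-h+1,\dots,t-1$. Otherwise $a_{it}=0$. Its forward-validation score is

$$V_{it}=\sum_{s=1}^{t}a_{is}\{(\widehat{\mathbf w}_s'\mathbf e_s)^2-(\mathbf g_{is}'\mathbf e_s)^2\},\qquad V_{it}=0\ \text{ for } t\le0 .$$

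> **Algorithm 1.** For $t=1,\dots,T$:
>
> **Step 1.** Use the outcomes observed so far to compute $W_{i,t-h}=p_i\exp(\eta_iV_{i,t-h})$.
>
> **Step 2.** Determine the active specialists and set
> $$\widehat{\mathbf w}_t=\frac{\sum_i a_{it}\eta_iW_{i,t-h}\,\mathbf g_{it}}{\sum_i a_{it}\eta_iW_{i,t-h}} .\tag{2}$$
>
> **Output:** $\widehat Y_{t+h}=\widehat{\mathbf w}_t'\mathbf f_t$.

Specialists with $I=[0,1]$ and $c=h$ are always active, so (2) is well defined. No bandwidth or state variable has to be chosen.

The results for the selection benchmark use only $d=1$, for which there are at most $JMhT^2$ specialists. The full library is not of polynomial size, and we make no computational claim for it.

## 3 Asymptotic Properties

Write $k=\lceil\beta\rceil-1$ and $\Lambda=\log(2JMT)$. Let $\mathcal C(\beta,L)$ be the set of $k$ times differentiable functions $R$ on $[0,1]$ such that

$$|R^{(r)}|\le L\quad(1\le r\le k),\qquad |R^{(k)}(u)-R^{(k)}(v)|\le L|u-v|^{\beta-k}.$$

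All bounds hold in finite samples, so $M$, $J$ and $h$ may grow with $T$.

**Condition (C.1).** *$|e_{mt}|\le1$ for all $m$ and $t$.*

**Condition (C.2).** *There is a version of $\boldsymbol\Sigma_j$ whose entries all belong to $\mathcal C(\beta,L)$.*

**Condition (C.3).** *For some $D\ge1$, $\Pr(U_{jt}\in I\mid U_{j1},\dots,U_{j,t-1})\le D|I|$ for all $t$ and all intervals $I$.*

**Remark 1.** Any known bound can replace 1 in Condition (C.1), by a change of units. The levels of $Y_{t+h}$ and $\mathbf f_t$ may be unbounded. Condition (C.2) places no lower bound on eigenvalues, so candidates may be nearly collinear. Condition (C.3) holds for a Markov state with bounded initial and transition densities. It is used only to reduce the cost of the horizon.

For a window $I$, let $n_j(I)$ be the number of dates with $U_{jt}\in I$. Let $c_j(I)\le h$ be the largest number of these dates among any $h$ consecutive dates.

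**Theorem 1 (Local Oracle Inequality).** *Under Condition (C.1), Algorithm 1 satisfies the following on every sample path, for all $j$, all windows $I$ and all $d\in\{1,\dots,T\}$. With sums taken over $\{t:U_{jt}\in I\}$,*

$$\sum(\widehat{\mathbf w}_t'\mathbf e_t)^2\le\min_m\sum e_{mt}^2+50\,c_j(I)\Lambda, \tag{3}$$

$$\sum(\widehat{\mathbf w}_t'\mathbf e_t)^2\le\min_{\mathbf w\in\mathcal H}\sum(\mathbf w'\mathbf e_t)^2+50\,c_j(I)\min(d,M)\Lambda+\frac{n_j(I)}d. \tag{4}$$

**Remark 2.** Let $\mu_t$ be the conditional mean of $Y_{t+h}$ given the information at $t$. Define the local risk of a forecast as $\mathbb E\sum_t\mathbb I(U_{jt}\in I)(\widehat Y_{t+h}-\mu_t)^2$, and let $\xi$ be its minimum over fixed weights. Taking expectations in (4) with $d=T$ shows that the local risk of Algorithm 1 is at most $\xi+51hM\Lambda$. Hence the risk ratio is at most $1+o(1)$ in every window of every state variable for which $\xi/(hM\Lambda)\to\infty$. For comparison, the in-sample theorem of Sun, Hong & Cai (2023) requires the local oracle risk to dominate $q(MTl)^{1/2}$, where $q$ is the number of regressors and $l$ is the bandwidth.

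To reach the pointwise benchmarks we need to know how many windows an oracle uses. Consider a family of functions on $[0,1]$ with pointwise minimum $F$. Let $N(\delta)$ be the least number of intervals partitioning $[0,1]$ such that, on each interval, one member of the family stays within $\delta$ of $F$.

**Theorem 2 (Number of Switches).** *Let $R_1,\dots,R_M\in\mathcal C(\beta,L)$ with $\beta>2$, and let $0<\delta\le L$. Then*

$$N(\delta)\le C\,\min\big(M,\sqrt{L/\delta}\big)^{1-2/\beta}\,(L/\delta)^{1/\beta}\,\log^{k+1}(2L/\delta),$$

*where $C$ depends only on $\beta$.*

For $\beta\le2$, order $(L/\delta)^{1/\beta}$ intervals suffice whatever the size of the family (Lemma 1). For $\beta>2$, piecewise polynomial approximation alone gives about $M(L/\delta)^{1/\beta}$ intervals. Theorem 2 saves the factor $M^{2/\beta}$.

**Remark 3.** Theorem 2 is sharp apart from the logarithm. Take $R_m(u)=\delta M^2\sin^2\{\pi(Pu-m/M)\}$ for an integer $P\ge1$. These functions lie in $\mathcal C(\beta,L)$ when $\delta M^2P^\beta/L$ is at most a small constant. At each point $i/(MP)$, one of them vanishes and the others are at least $4\delta$. Hence $N(\delta)\ge MP$, which has order $M^{1-2/\beta}(L/\delta)^{1/\beta}$ for the largest admissible $P$. Larger values of $M$ are covered by repeating functions.

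Let $\mathcal P$ be the set of pairs, consisting of a law of the data and an index $j$, that satisfy Conditions (C.1)–(C.2). Let $\mathcal P_D$ be the subset that also satisfies Condition (C.3). Recall (1), and denote the constant-weight rates by

$$r_S^0(n)=1/n,\qquad r_A^0(n)=\min(M/n,\,n^{-1/2}).$$

**Theorem 3 (Minimax Rates).** *Let either $\star=S$ and $\beta>0$, or $\star=A$ and $0<\beta\le2$. Put $\Lambda^*=\Lambda\log^{k+2}(2T)$. There is a constant $C$, depending only on $\beta$ and $L$, and on $D$ in part (b), such that the following hold. The infimum is over all forecasting rules.*

*(a) Without any restriction on dependence,*

$$C^{-1}r_\star(T/h)\le\inf\,\sup_{\mathcal P}\mathrm{Reg}_j^\star\le\sup_{\mathcal P}\mathrm{Reg}_j^\star(\text{Algorithm 1})\le C\Lambda^*r_\star(T/h).$$

*(b) The same inequalities hold over $\mathcal P_D$, with $r_\star(T/h)$ replaced by $r_\star(T)+r_\star^0(T/h)$.*

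*The lower bounds for $\star=A$ hold for every $\beta>0$.*

**Remark 4.** Algorithm 1 uses none of $j$, $\beta$, $L$ and $D$. It therefore competes with all state variables satisfying Condition (C.2), each at its own smoothness. The upper and lower bounds differ by a power of $\log T$ when $J$ and $M$ grow at most polynomially. The upper bound for $\star=S$ needs smoothness only of the diagonal of $\boldsymbol\Sigma_j$.

**Remark 5.** At $\beta=2$, $h=1$ and fixed $M$, both rates are $T^{-2/3}$, rather than the $T^{-4/5}$ of nonparametric regression. The least favorable candidates nearly agree, and a small smooth change in their risks then moves the oracle weights a long way. For $\beta>2$ and $M\ge T^{1/3}$, the selection rate remains $T^{-2/3}$ however large $\beta$ is. This is not a remote regime: the application in Sun, Hong & Cai (2023) caps the number of candidates at about $3T^{1/3}$.

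**Remark 6.** In part (a), the horizon divides the sample size. In part (b), it adds only the cost already incurred by constant weights. For example, at $\beta=2$ the selection rate is unaffected by horizons up to $T^{1/3}$. This is a minimax counterpart of the "whitening by windowing" effect in kernel smoothing (Hart, 1996).

For the averaging benchmark with $\beta>2$, we have the following partial result.

**Proposition 1.** *For every $\beta>0$, there is a constant $C$ depending only on $\beta$ and $L$ such that*

$$\inf\,\sup_{\mathcal P}\mathrm{Reg}_j^A\le C\Lambda\,(M^2h/T)^{\beta/(\beta+1)}.$$

Together with Theorem 3, this gives the rate $(h/T)^{\beta/(\beta+1)}$ for fixed $M$ and every $\beta$, up to the factor $\Lambda$.

Finally, selecting one model per date cannot match even the selection benchmark at the optimal rate. The exponent below is the one familiar from classification (Audibert & Tsybakov, 2007).

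**Proposition 2.** *Let $h=1$ and $M=2$. Every rule that reports one of the candidate forecasts at each date satisfies $\sup_{\mathcal P}\mathrm{Reg}_j^S\ge C^{-1}T^{-\beta/(2\beta+1)}$, where $C$ depends only on $\beta$ and $L$.*

## 4 Conclusion

For bounded forecast errors and a scalar state in a compact interval, we have found the minimax cost of state-dependent weights up to logarithmic factors. The result covers the best model at each state for all smoothness levels, and the best combination for up to two derivatives. It requires neither stationarity nor knowledge of which candidate variable is the state.

Several questions remain. For the averaging benchmark with $\beta>2$, our bounds leave a gap between $M$ and $M^2$. Our criterion is average out-of-sample risk, not risk at a single state. Vector-valued states would require a multivariate version of Theorem 2, and heavy-tailed errors would require a different form of Theorem 1.

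## Appendix

We begin with four lemmas. The first extends the classical bound for polygonal approximation of convex functions (see Rote, 1992).

**Lemma 1.** *Let $0<\beta\le2$ and $\delta>0$. For any family in $\mathcal C(\beta,L)$ whose pointwise infimum is attained, $N(\delta)\le1+(4L/\delta)^{1/\beta}$.*

*Proof.* The family is equicontinuous, so its minimum $F$ is continuous. Start from $x_0=0$. Given $x_i$, let $R_i$ attain the minimum there. Stop if $R_i-F\le\delta$ on $[x_i,1]$. Otherwise, let $x_{i+1}$ be the first later point at which $R_i-F=\delta$.

Suppose $n\ge1$ steps have been completed, and put $t_i=x_{i+1}-x_i$. The function $R_i-R_{i+1}$ is nonpositive at $x_i$ and equals $\delta$ at $x_{i+1}$.

If $\beta\le1$, this gives $\delta\le2Lt_i^\beta$, so $n\le(2L/\delta)^{1/\beta}$.

If $1<\beta\le2$, put $b_i=R_i'(x_i)$. The mean value theorem and the Hölder condition give

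$$\delta/t_i\le b_i-b_{i+1}+2Lt_i^{\beta-1}.$$

Since $\sum t_i\le1$, we have $\sum t_i^{-1}\ge n^2$ and $\sum t_i^{\beta-1}\le n^{2-\beta}$. Summing over $i$ yields

$$\delta n^2\le2L+2Ln^{2-\beta}\le4Ln^{2-\beta}.$$

Thus the construction stops, and $N(\delta)\le n+1$ has the stated bound. □

**Lemma 2.** *Let $\beta>2$, and let $G$ be the difference of two members of $\mathcal C(\beta,L)$. If $G$ has $k+1$ distinct zeros in an interval $Q$ of length $\lambda$, then $|G''|\le2L\lambda^{\beta-2}$ on $Q$.*

*Proof.* By Rolle's theorem, $G^{(r)}$ has a zero in $Q$ for each $r\le k$. Hence $|G^{(k)}|\le2L\lambda^{\beta-k}$ on $Q$. Integrating from these zeros gives $|G^{(r)}|\le2L\lambda^{\beta-r}$ for $r\le k$. Finally, $k\ge2$. □

The next lemma is a weak form of the Davenport–Schinzel bound for partially defined functions (Sharir & Agarwal, 1995, Chapters 1–3).

**Lemma 3.** *Take $n$ distinct polynomials of degree at most $k$, each restricted to a closed interval, and suppose these intervals cover $[0,1]$. Then $[0,1]$ can be cut into at most $C_kn\log(2n)$ intervals such that, in the interior of each, one of the restricted polynomials is defined and lowest.*

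The lower bounds use an Assouad-type argument (Tsybakov, 2009) in the following functional-coefficient model. Let $U$ be uniform on $[0,1]$, and let $X_1,\dots,X_K$ be independent uniform signs, independent of $U$. Fix $\delta>0$ and functions $v_m:[0,1]\to(0,1]$ such that

$$\sum_{m=1}^K\delta/\sqrt{v_m(u)}\le1/2\quad\text{for all }u. \tag{A.1}$$

For each $m$, let $\psi_{m\nu}:[0,1]\to[0,1]$ be finitely many functions with disjoint supports $Q_{m\nu}$. Given signs $\sigma_{m\nu}$, put $\sigma_m(u)=\sum_\nu\sigma_{m\nu}\psi_{m\nu}(u)$. Let $Y\in\{-1,1\}$ satisfy

$$\mathbb E(Y\mid U,\mathbf X)=\sum_{m=1}^K\frac{\delta\sigma_m(U)}{\sqrt{v_m(U)}}\,X_m .$$

The candidates are the $2K$ forecasts $\pm\sqrt{v_m(U)}X_m$, repeated if $M>2K$. The entry of $\boldsymbol\Sigma(u)$ for the candidates with indices $m,m'$ and signs $\zeta,\zeta'$ is

$$1-\zeta\delta\sigma_m(u)-\zeta'\delta\sigma_{m'}(u)+\zeta\zeta'v_m(u)\,\mathbb I(m=m'). \tag{A.2}$$

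The errors are bounded by 2. Halving all outcomes and forecasts enforces Condition (C.1) and divides all risks by four, so we ignore this rescaling.

**Lemma 4.** *Let the $\sigma_{m\nu}$ be independent uniform signs. Suppose at most $n$ independent copies of $(U,\mathbf X,Y)$ are observed, and put*

$$\theta=n\max_{m,\nu}\int_{Q_{m\nu}}\frac{\delta^2}{v_m},\qquad \gamma=\sum_m\int_0^1\frac{\delta^2}{v_m}.$$

*Then the posterior means satisfy $\mathbb E\bar\sigma_{m\nu}^2\le6\theta$. Every forecast of a new $Y$, based on the sample and the new $(U,\mathbf X)$, has Bayes risk at least $1-6\theta\gamma$.*

*Proof.* Conditioning on all the other signs can only increase the mean square of the posterior mean. Given those signs, let $P_+$ and $P_-$ be the two laws of the sample, with densities $p_+$ and $p_-$. The mean square is then

$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le \mathrm{KL}(P_+,P_-).$$

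For sign variables with means $\mu,\mu'\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most

$$\frac{(\mu-\mu')^2}{1-\mu'^2}\le\frac43(\mu-\mu')^2 .$$

Changing $\sigma_{m\nu}$ changes the conditional mean by at most $2\delta/\sqrt{v_m(U)}$, and only when $U\in Q_{m\nu}$. Thus $\mathrm{KL}(P_+,P_-)\le16\theta/3$, which proves the first claim.

The Bayes forecast is $\sum_m\delta\bar\sigma_m(U)X_m/\sqrt{v_m(U)}$, where $\bar\sigma_m=\sum_\nu\bar\sigma_{m\nu}\psi_{m\nu}$. Its risk is

$$1-\sum_m\int_0^1\frac{\delta^2\,\mathbb E\bar\sigma_m(u)^2}{v_m(u)}\,du\ge1-6\theta\gamma. \qquad\square$$

**Proof of Theorem 1.** We first allow an arbitrary library. Put

$$\widehat e_t=\widehat{\mathbf w}_t'\mathbf e_t,\qquad z_{it}=a_{it}(\widehat e_t-\mathbf g_{it}'\mathbf e_t),\qquad x_{it}=W_{i,t-1}z_{it}^2 .$$

The increment $\Delta_{it}=V_{it}-V_{i,t-1}$ satisfies

$$\Delta_{it}=2\widehat e_tz_{it}-z_{it}^2,\qquad|\Delta_{it}|\le\min(1,2|z_{it}|).$$

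For $|y|\le1$, we have $e^y\le1+y+y^2$ and $|e^y-1|\le2|y|$. Therefore

$$W_{it}-W_{i,t-1}\le2\eta_i\widehat e_tz_{it}W_{i,t-1}-\eta_i(1-4\eta_i)x_{it}, \tag{A.3}$$

$$|W_{it}-W_{i,t-1}|\le4\eta_i|z_{it}|W_{i,t-1}. \tag{A.4}$$

By (2), $\sum_i\eta_iW_{i,t-h}z_{it}=0$. After summing over $i$, we may thus replace $W_{i,t-1}$ in the first term on the right of (A.3) by $W_{i,t-1}-W_{i,t-h}$. By (A.4), the resulting term for specialist $i$ is at most

$$8\eta_i^2\sum_{\max(0,t-h)<s<t}W_{i,s-1}|z_{is}||z_{it}| . \tag{A.5}$$

A specialist with cap $c$ is active on at most $c$ of any $h$ consecutive dates. Hence $W_{i,s-1}\le e^{1/10}W_{i,t-1}$ in (A.5), and

$$W_{i,s-1}|z_{is}||z_{it}|\le e^{1/20}(x_{is}+x_{it})/2.$$

Only pairs of active dates contribute, and each active date belongs to at most $2(c-1)$ such pairs. Since $8e^{1/20}<9$, summing over $t$ gives

$$\sum_iW_{iT}-\sum_ip_i\le\sum_i\eta_i\{9\eta_i(c_i-1)+4\eta_i-1\}\sum_tx_{it}\le0,$$

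where $c_i$ is the cap of specialist $i$. As $\sum_ip_i\le1$, we obtain $W_{iT}\le1$, that is, $V_{iT}\le10c_i\log(1/p_i)$.

If $I$ is never visited, there is nothing to prove. Otherwise, the specialist with cap $c_j(I)$ is active exactly when $U_{jt}\in I$. For every $\mathbf g\in\mathcal G$, it follows that

$$\sum_{t:U_{jt}\in I}\big[\widehat e_t^2-\{\mathbf g(U_{jt})'\mathbf e_t\}^2\big]\le10\,c_j(I)\log\frac{JhT^2}{p(\mathbf g)} . \tag{A.6}$$

For the default library, $|\mathcal H_d|\le\min\{M^d,(d+1)^M\}$. So for $\mathbf g\in\mathcal H_d$, the logarithm in (A.6) is at most $5\min(d,M)\Lambda$. Taking $d=1$ proves (3).

For (4) we use Maurey's sampling argument (Pisier, 1981). Given $\mathbf w\in\mathcal H$, let $\widetilde{\mathbf w}\in\mathcal H_d$ be the empirical distribution of $d$ independent draws from $\mathbf w$. Averaging over the draws gives $\mathbb E(\widetilde{\mathbf w}'\mathbf e_t)^2\le(\mathbf w'\mathbf e_t)^2+1/d$. Some element of $\mathcal H_d$ therefore has total loss on the window at most $n_j(I)/d$ above that of $\mathbf w$. Applying (A.6) to this element proves (4). □

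**Proof of Theorem 2.** If $M>\sqrt{L/\delta}$, the result follows from Lemma 1, since $\mathcal C(\beta,L)\subset\mathcal C(2,L)$. Assume $M\le\sqrt{L/\delta}$. It suffices to prove the bound for $N(5\delta)$, because replacing $\delta$ by $\delta/5$ changes only the constant.

Put $x=(L/\delta)^{1/\beta}$. Let $l$ and $\lambda$ be the largest integer powers of two not exceeding $1/x$ and $M^{2/\beta}/x$, respectively. Then $l\le\lambda\le1$, and

$$H=\log_2(\lambda/l)\le1+\log_2M .$$

Split $[0,1]$ into $1/\lambda$ dyadic intervals, called *roots*. Bisect each root $H$ times to obtain a binary tree whose leaves have length $l$. All these intervals are half-open, except at 1.

Let $m^*(u)$ be the smallest minimizer of $R_m(u)$. Say that $m$ *occupies* a node if $m^*(u)=m$ somewhere in it. Say that a node *branches for $m$* if $m$ occupies both its children. A point $u$ is *light* if fewer than $k$ nodes on the path from its root to its leaf branch for $m^*(u)$. Otherwise it is *heavy*.

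We shall construct a small collection of *arcs*. An arc is a pair consisting of an index $m$ and an interval inside one leaf. Every $u$ will belong to an arc for which $R_m(u)\le F(u)+\delta$.

*Step 1: light points.* Fix a root and an index $m$ occupying it. Descend through the nodes occupied by $m$, tossing a fair coin at each branching node. An occupied leaf with $b$ branching ancestors is reached with probability $2^{-b}$. So at most $2^{k-1}$ occupied leaves have $b<k$. Pair each of these leaves with $m$. Over all roots and indices, at most $2^{k-1}M/\lambda$ arcs serve all light points.

*Step 2: heavy points.* For a chain of non-leaf nodes $I_1\supsetneq\dots\supsetneq I_k$ in a root $Q$, let $\mathcal A$ be the set of indices for which all $k$ nodes branch. Every heavy point $u$ has such a chain with $u\in I_k$ and $m^*(u)\in\mathcal A$. Chains with $\mathcal A$ empty are discarded.

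Consider the two children of $I_k$ and, for each $r<k$, the child of $I_r$ that does not contain $I_{r+1}$. These are $k+1$ disjoint intervals, and every member of $\mathcal A$ occupies all of them.

Fix $m_0\in\mathcal A$. For any $m\in\mathcal A$, the difference $G_m=R_m-R_{m_0}$ takes both a nonpositive and a nonnegative value in each of these intervals. It therefore has a zero in each. Lemma 2 gives

$$|G_m''|\le\kappa:=2L\lambda^{\beta-2}\quad\text{on }Q .$$

Two of the zeros lie in $I_k$, so $G_m'$ vanishes somewhere in $I_k$. Hence $|G_m'|\le\kappa|I_k|$ on $I_k$.

After rescaling the closure of $I_k$ to $[0,1]$, the family $\{G_m:m\in\mathcal A\}$ lies in $\mathcal C(2,\kappa|I_k|^2)$. By Lemma 1, $I_k$ splits into at most $1+2|I_k|\sqrt{\kappa/\delta}$ intervals, on each of which one $R_m$ is within $\delta$ of $\min_{m'\in\mathcal A}R_{m'}$. Cutting these at leaf boundaries gives at most

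$$|I_k|\big(1/l+2\sqrt{\kappa/\delta}\big)$$

arcs. They serve the heavy points associated with this chain, because at those points $\min_{m'\in\mathcal A}R_{m'}=F$.

*Step 3: counting.* A chain is determined by its $k$ depths and its last node. For fixed depths, the lengths of all possible last nodes, over all roots, sum to one. The total number of arcs is therefore at most

$$n_0=2^{k-1}M/\lambda+H^k\big(1/l+2\sqrt{\kappa/\delta}\big).$$

Our choices of $l$ and $\lambda$ give

$$\frac M\lambda\le2M^{1-2/\beta}x,\qquad\frac1l\le2x,\qquad\sqrt{\kappa/\delta}=\sqrt2\,x^{\beta/2}\lambda^{\beta/2-1}\le\sqrt2\,M^{1-2/\beta}x .$$

Thus $n_0\le CM^{1-2/\beta}x\log^k(2L/\delta)$.

*Step 4: merging the arcs.* On the closure of each arc's interval, replace $R_m$ by its Taylor polynomial of degree $k$ at the left endpoint of the leaf. The error is at most $Ll^\beta\le\delta$. Add small constants to make these polynomials distinct, keeping each error at most $2\delta$.

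At any $u$, the index $m$ of a lowest polynomial then satisfies $R_m(u)\le F(u)+5\delta$. Lemma 3 gives a partition into at most $Cn_0\log(2n_0)$ intervals with one such index on each interior. The inequality extends to the endpoints by continuity. Since $\log(2n_0)\le C\log(2L/\delta)$, the proof is complete. □

**Proof of Theorem 3.**

*Upper bounds.* Fix $j$ and $0<\delta\le L$. For $\star=S$, consider the family $\{\Sigma_{j,mm}\}_m$. For $\star=A$, consider $\{\mathbf w'\boldsymbol\Sigma_j\mathbf w:\mathbf w\in\mathcal H\}$. Both lie in $\mathcal C(\beta,L)$.

Take a partition into $N=N(\delta)$ intervals. Assign to each grid cell the member chosen at the cell's left endpoint. This gives at most $N$ nonrandom windows $I_\nu$ that partition $[0,1]$. On each of them, one member is within $\delta+2LT^{-\min(\beta,1)}$ of the minimum. By the definition of $\boldsymbol\Sigma_j$, the corresponding piecewise constant weights have average risk at most

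$$B_j^\star+\delta+2LT^{-\min(\beta,1)}.$$

Let $\Gamma=\mathbb E\sum_\nu c_j(I_\nu)$, so that $1\le\Gamma\le T$. Sum (3) or (4) over the windows and take expectations. In (4), use the better of $d=T$ and $d=\lceil\sqrt{T/\Gamma}\rceil$. This yields

$$\mathrm{Reg}_j^\star\le\delta+2LT^{-\min(\beta,1)}+C\Lambda\,r_\star^0(T/\Gamma). \tag{A.7}$$

The function $y\mapsto r_\star^0(T/y)$ is increasing and concave, and tends to zero as $y\downarrow0$. It is therefore subadditive, and multiplying $y$ by $b\ge1$ multiplies its value by at most $b$.

For $1\le n\le T$, choose $\delta=Lr$ with $r=r_\star(n)$. Note that $T^{-\min(\beta,1)}\le r\le1$. We claim that

$$r_\star^0(n/N)\le Cr\log^{k+1}(2T). \tag{A.8}$$

There are three cases.

- If $\star=S$ and $\beta\le2$, Lemma 1 gives $N\le Cr^{-1/\beta}$, and $r^{-1/\beta}/n=r$.
- If $\star=S$ and $\beta>2$, apply Theorem 2. For $M\le n^{1/3}$, use $M^{1-2/\beta}r^{-1/\beta}/n=r$. For $M>n^{1/3}$, use $r=n^{-2/3}$ and $r^{-1/2}/n=r$.
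- If $\star=A$ and $\beta\le2$, Lemma 1 gives $N\le Cr^{-1/\beta}$. Then $MN/n\le Cr$ when the first term in $r_A$ is the minimum, and $\sqrt{N/n}\le Cr$ when the second is.

Since $\Gamma\le hN$, part (a) follows from (A.7) and (A.8) with $n=T/h$.

Under Condition (C.3), let $Z$ count the visits to $I$ during at most $h$ consecutive dates. Successive conditioning gives

$$\mathbb Ee^Z\le\{1+(e-1)D|I|\}^h\le e^{2Dh|I|}.$$

The variable $c_j(I)$ is a maximum of at most $T$ such counts. Jensen's inequality gives $\mathbb Ec_j(I)\le\log T+2Dh|I|$, and hence

$$\Gamma\le2Dh+N\log T.$$

Part (b) follows from (A.7), subadditivity, and (A.8) with $n=T$.

*Lower bounds.* We first work with at most $n\ge1$ independent observations from the model preceding Lemma 4. All $J$ state variables are set equal to $U$.

Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-3/8,3/8]$. For an integer $P\ge1$, put

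$$\psi_{m\nu}(u)=\psi(Pu-\nu-m/K),\qquad\delta=\varepsilon KP/n,$$

where $\varepsilon>0$ is a small constant depending only on $\beta$ and $L$. Each $|\sigma_m|$ equals one on a set of measure at least $3/4$.

*(i) The selection benchmark.* Take $K=1$ if $\beta\le2$, and $K=\min(\lfloor M/2\rfloor,\lfloor n^{1/3}\rfloor)$ otherwise. Set

$$P=\lceil(n/K^3)^{1/(\beta+1)}\rceil,\qquad v_m(u)=\delta\Big[1+\tfrac1{10}K^2\sin^2\{\pi(Pu-m/K)\}\Big].$$

Then $\delta K^2P^\beta\le2^{\beta+1}\varepsilon$. The derivatives and Hölder seminorms of $v_m$ and $\delta\sigma_m$ that define $\mathcal C(\beta,L)$ are at most a constant multiple of $\delta K^2P^\beta$. So for small $\varepsilon$, (A.2) satisfies Condition (C.2), and $v_m\le1$. Condition (A.1) holds because its left side is at most $K\sqrt\delta$.

Since $|\sin\pi y|\ge2|y|$ for $|y|\le1/2$, the integral of $\delta/v_m$ over one period is at most

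$$\frac1P\int_{-\infty}^{\infty}\frac{dy}{1+0.4K^2y^2}\le\frac5{KP}.$$

Thus $\theta\le5\varepsilon$ and $\gamma\le5\delta$. By Lemma 4, every forecast has Bayes risk at least $1-150\varepsilon\delta$.

For each $u$, choose $m$ such that $Pu-m/K$ is within $1/(2K)$ of an integer. Then $v_m(u)\le5\delta/4$. Also $|\sigma_m(u)|=1$ for all $u$ if $K\ge2$, and on a set of measure at least $3/4$ if $K=1$. By (A.2), the better of the two candidates with index $m$ has conditional risk $1+v_m(u)-2\delta|\sigma_m(u)|$. Hence

$$B_j^S\le1+\tfrac54\delta-\tfrac32\delta=1-\delta/4 .$$

For small $\varepsilon$, the Bayes regret is at least $\delta/8$. Finally,

$$\delta\ge\varepsilon K^{(\beta-2)/(\beta+1)}n^{-\beta/(\beta+1)}\ge C^{-1}r_S(n).$$

*(ii) The averaging benchmark.* For any $\beta>0$, take

$$K=\min(\lfloor M/2\rfloor,\lfloor n^{\beta/(2\beta+1)}\rfloor),\qquad P=\lceil(n/K)^{1/(\beta+1)}\rceil,\qquad v_m\equiv K\delta .$$

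Then $\delta P^\beta\le2^{\beta+1}\varepsilon$ and $K\delta\le2\varepsilon$. For small $\varepsilon$, Condition (C.2), (A.1) and $v_m\le1$ all hold. Moreover, $\theta\le\varepsilon$ and $\gamma=\delta$.

The weights $\{1\pm\sigma_m(u)\}/(2K)$ on the candidates $\pm\sqrt{v_m}X_m$ reproduce the conditional mean of $Y$. Therefore

$$B_j^A\le1-\frac\delta K\sum_m\int_0^1\sigma_m^2\le1-\tfrac34\delta .$$

By Lemma 4, the Bayes regret is at least $\delta/2$ for small $\varepsilon$. Also $\delta\ge\varepsilon(K/n)^{\beta/(\beta+1)}\ge C^{-1}r_A(n)$.

*(iii) The horizon.* For part (a), divide the dates into consecutive blocks of length $h$. Draw one independent copy of $(U,\mathbf X,Y)$ per block and repeat it throughout the block. At any date, outcomes are available only from earlier blocks, of which there are at most $T/h$. So (i) and (ii) apply at every date with $n=T/h$. The supremum over signs is at least the Bayes regret, which proves the lower bound in (a).

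For part (b), independent copies at all dates satisfy Condition (C.3), and they give the lower bound $C^{-1}r_\star(T)$.

To obtain the other term, let the states be independent and uniform, and independent of everything else. Repeat $(\mathbf X,Y)$ within blocks of length $h$, and put $n=T/h$. Use one constant function $\psi_{m1}\equiv1$ for each $m$, with

$$\delta=\varepsilon K/n,\qquad v_m\equiv K\delta .$$

Take $K=1$ for $\star=S$, and $K=\min(\lfloor M/2\rfloor,\lfloor\sqrt n\rfloor)$ for $\star=A$. Then $K\delta\le\varepsilon$, $\theta=\varepsilon$ and $\gamma=\delta$. The matrix $\boldsymbol\Sigma_j$ is constant.

The weights used in (ii) have risk $1-\delta$, and they select a single candidate when $K=1$. By Lemma 4, the Bayes regret is at least $\delta/2\ge C^{-1}r_\star^0(T/h)$. The larger of the two lower bounds is at least half their sum, which completes the proof. □

**Proof of Proposition 1.** Put $n=T/h$. If $M^2>n$, the bound is trivial, since any convex combination has regret at most one. Otherwise, divide $[0,1]$ into $N=\lceil(n/M^2)^{1/(\beta+1)}\rceil$ windows, each of length at most $2/N$.

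On each window, approximate $\boldsymbol\Sigma_j$ entrywise by its Taylor polynomial of degree $k$. The monomial coefficients are bounded by a constant $C_0$ depending only on $\beta$ and $L$. Rounding them toward zero to multiples of $1/T$ leaves an entrywise error of at most $C(N^{-\beta}+1/T)$.

For each $M\times M$ matrix polynomial $\mathbf S$ of degree at most $k$ with coefficients in $T^{-1}\mathbb Z\cap[-C_0,C_0]$, choose a measurable minimizer

$$\mathbf g_{\mathbf S}(u)\in\arg\min_{\mathbf w\in\mathcal H}\mathbf w'\mathbf S(u)\mathbf w .$$

Run Algorithm 1 with these maps as the library and a uniform prior. Then $\log|\mathcal G|\le CM^2\log(2T)$.

On each window, one library element has conditional risk within twice the entrywise error of the pointwise minimum. Summing (A.6) over the windows and taking expectations gives

$$\mathrm{Reg}_j^A\le C\{N^{-\beta}+1/T+\Lambda M^2N/n\}\le C\Lambda(M^2/n)^{\beta/(\beta+1)}. \qquad\square$$

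**Proof of Proposition 2.** Use independent observations from the model preceding Lemma 4, with the bumps $\psi_{m\nu}$ from the proof of Theorem 3. Take

$$K=1,\qquad v_1\equiv1,\qquad P=\lceil T^{1/(2\beta+1)}\rceil,\qquad\delta=\varepsilon\sqrt{P/T}.$$

For small $\varepsilon$, Condition (C.2) and (A.1) hold, and $\theta\le\varepsilon^2$.

A rule that chooses the candidate with sign $\widehat\zeta$ has Bayes risk

$$2-2\delta\,\mathbb E\{\widehat\zeta\,\bar\sigma_1(U)\}\ge2-2\sqrt6\,\varepsilon\delta,$$

by Lemma 4. The benchmark satisfies $B_j^S\le2-3\delta/2$. For small $\varepsilon$, the Bayes regret is therefore at least $\delta\ge\varepsilon T^{-\beta/(2\beta+1)}$. □
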